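# Dimension-Free Upper Bounds on the Spectral Norm of Localized Matrices from One Matrix-Vector Product

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized upper bounds on the spectral norm that use a few matrix-vector products become loose on large convolution and stencil matrices. We show that this loss can be removed without giving up validity for all matrices. Our *Quiet-zone* estimator uses one product and no transpose, and its underestimation probability is controlled for every matrix. On banded matrices its overestimation is independent of the matrix size and optimal in order. For entries that decay like $|i-j|^{-\alpha}$ on a $D$-dimensional grid, one product gives a dimension-free bound if and only if $\alpha>3D/2$. For $D<\alpha<3D/2$ the optimal growth is $(\log n)^{3/2-\alpha/D}$. Above the threshold, a dimension-free number of products gives any prescribed relative accuracy.

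## 1 Introduction and problem setting

Suppose that $A\in\mathbb R^{m\times n}$ can be accessed only through matrix-vector products (matvecs). We call a randomized statistic $T\ge0$ *$\delta$-valid* if

$$\mathbb P(T<\|A\|_2)\le\delta\qquad\text{for every }A\in\mathbb R^{m\times n}.$$

The standard example is the Gaussian probe $\theta\|AX\|_2$ with $X\sim\mathcal N(0,I_n)$ and $\theta=\sqrt{2/\pi}/\delta$ [2]. Its typical size is $\theta\|A\|_F$. Naumov, Rakhuba, Ryapolov and Samsonov [1] add a power-type term and obtain the three-matvec Counterbalance estimator. It needs a smaller $\theta$, but it also grows with $\|A\|_F$.

The largest errors tabulated in [1] occur for the Jacobian of a convolutional layer and for a Fréchet derivative of the exponential at a stencil matrix. With the norm scaled to one, the mean absolute errors of Counterbalance are $25.82$ and $8.65$. Both matrices are *localized*: their large entries connect nearby points of a grid. An estimator that simply assumed localization would no longer be valid for all matrices. This suggests the following question.

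> Can a bound be valid for every matrix and still be tight on localized matrices, when the budget is too small to learn even one row?

The answer is yes, already with one matvec. Our contributions are as follows.

- We construct a one-matvec estimator from an arbitrary guess of where the large entries lie. Its calibration holds for every matrix, whether or not the guess is right (Theorem 1).
- If the guess is right, the overestimation is bounded deterministically, with no dependence on $n$. If it is wrong, the mean is still $O(\|A\|_F/\delta)$, as for the Gaussian probe (Theorem 2).
- On banded matrices our bound is optimal in order. A fixed number of standard Gaussian probes loses a power of $n$ on such matrices, however the responses are processed (Proposition 1).
- For algebraic off-diagonal decay we find the exact threshold for a dimension-free bound, and the optimal rate below it (Theorem 3).
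- With more matvecs we remove the factor $\log n$ from the cost of a valid $(1+\varepsilon)$-accurate bound on localized matrices (Theorem 4).

**Notations.** We write $\|A\|_\infty$ for the largest absolute row sum. In statements about grids, rows and columns are indexed by $\{0,\dots,L-1\}^D$, so $m=n=L^D$, and $|i-j|$ is the sup-distance. A matrix has *bandwidth $w$* if $A_{ij}=0$ for $|i-j|>w$. For $\alpha>D$, let

$$\mathcal J_\alpha=\{A:\ |A_{ij}|\le(1+|i-j|)^{-\alpha}\text{ for all }i,j\}$$

be the unit ball of the Jaffard class [17]. By the Schur test, its members satisfy $\|A\|_2\le C_\alpha:=\sum_{l\in\mathbb Z^D}(1+|l|)^{-\alpha}$.

## 2 Literature review

Probabilistic upper bounds on $\|A\|_2$ go back to Dixon [3]. Later work treats Gaussian probes [2], Lanczos iterations [4, 5] and the Counterbalance combination [1]. The usual cost of a constant-factor estimate is of order $\log n$ matvecs; see the recent survey [6].

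The distribution of each of these estimators depends on $A$ only through its size and singular values. For such an estimator, a guarantee on diagonal matrices is a guarantee on all matrices. The $\Omega(\log n)$ lower bound of Simchowitz, El Alaoui and Recht [7] therefore applies to it even on diagonal input. Further obstacles arise when $A^\top$ is unavailable [8].

The closest way to use structure without trusting it is to recover a structured approximation and then check the residual. A band matrix in one dimension can be recovered from $2w+1$ matvecs [9], and Eberly [10] combines recovery with a verification step. Amsel et al. [11] obtain a near-best Frobenius approximation with a prescribed pattern of $s$ entries per row from $O(s/\varepsilon)$ matvecs. Park and Nakatsukasa [12] treat decaying entries. These methods spend at least one matvec per recovered entry of a row. Moreover, a matrix in $\mathcal J_\alpha$ can lie at Frobenius distance of order $\sqrt n\,w^{D/2-\alpha}$ from all matrices of bandwidth $w$. At any fixed budget, a Gaussian probe of that residual still grows like $\sqrt n$.

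Our construction borrows three ideas. Dividing coordinates by exponential variables turns an $\ell_p$ norm into a maximum, as in Andoni's sketch [14]. Shared exponential variables couple many weighted minima, as in the rounding scheme of [15]. Random zeros in a query reveal entries outside a pattern, as in tests for diagonality [13]. The new step is to use the same exponential variables to amplify the output and to damp the input. To our knowledge, no earlier estimator is valid for all matrices and dimension-free on $\mathcal J_\alpha$ at a fixed budget.

## 3 Quiet-zone estimator

A *design* is a partition of the rows into groups $I_a$, together with numbers $p_{aj}\ge0$ such that

$$\sum_a p_{aj}\le1\qquad\text{for every column }j. \tag{1}$$

A large $p_{aj}$ expresses the guess that column $j$ matters to the rows in $I_a$. We write $A_a$ for the submatrix formed by these rows. In a *singleton design*, every group is one row.

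**Our method.** Draw independent variables $E_a\sim\operatorname{Exp}(1)$ and $\xi_j\sim\operatorname{Unif}[-1,1]$. With the convention $E_a/0=\infty$, define

$$d_j^2=\min\Big\{1,\ \min_a\frac{E_a}{p_{aj}}\Big\},\qquad X_j=d_j\xi_j,\qquad \|y\|_E=\max_a\frac{\|y_{I_a}\|_2}{\sqrt{E_a}}.$$

The Quiet-zone estimator is

$$T^{\rm qz}(\theta)=\theta\,\|AX\|_E. \tag{2}$$

For fixed $y$, the variable $\|y\|_E$ has the law of $\|y\|_2/\sqrt{E_1}$. If $X$ were independent of $E$, then (2) would be a noisy version of the usual probe. Here, whenever a group is amplified by a small $E_a$, the probe is damped on the columns which that group is expected to read. Expected entries are therefore not amplified, while unexpected entries are.

### 3.1 Choosing $\theta$

We must show that damping cannot hide a large singular value. We use Ball's theorem [16], which states that every hyperplane section of a unit cube has volume at most $\sqrt2$. Equivalently, for a unit vector $b$, the density of $b^\top\xi$ is at most $1/\sqrt2$.

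**Lemma 1.** *For $B\ne0$ and $t>0$, we have $\mathbb P(\|B\xi\|_2\le t\|B\|_F)\le\sqrt6\,t$. If $B$ has one row, $\sqrt6$ can be replaced by $\sqrt2$.*

*Proof.* The one-row case follows from the density bound. In general, $\|B\xi\|_2^2/\|B\|_F^2$ is a convex combination of variables $(b^\top\xi)^2$ with $\|b\|_2=1$. The function $\varphi(x)=\frac32(1-x/(3t^2))_+$ is convex and is at least one on $[0,t^2]$. The probability is therefore at most $2^{-1/2}\int_{\mathbb R}\varphi(z^2)\,dz=\sqrt6\,t$. ∎

**Theorem 1.** *For every design, every $A\ne0$ and every $\theta>0$,*

$$\mathbb P\big(T^{\rm qz}(\theta)\le\|A\|_2\big)\le 7/\theta .$$

*For singleton designs the bound is $4/\theta$.*

*Proof.* We first construct a distribution on the groups that depends on $A$. We then use it to select one group, and show that this group alone makes (2) large.

**Step 1: balancing the groups.** Put $c_{aj}=\|A_ae_j\|_2^2$ and, for $\lambda>0$,

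$$f_a(t)=\sum_{j:\,c_{aj}>0}\frac{c_{aj}}{p_{aj}+t},\qquad q_a(\lambda)=\min\{t\ge0:\ f_a(t)\le\lambda\}.$$

If $A_a=0$, then $q_a\equiv0$. Otherwise $f_a$ decreases strictly and continuously to zero. Hence $q_a(\lambda)$ is continuous, tends to $\infty$ as $\lambda\to0$, and tends to $0$ as $\lambda\to\infty$.

Fix $\lambda$ with $\sum_aq_a=1$. Then $f_a(q_a)\le\lambda$ for all $a$, with equality when $q_a>0$. By the Cauchy–Schwarz inequality,

$$\|A_ax\|_2^2\le\Big(\sum_j\sqrt{c_{aj}}\,|x_j|\Big)^2\le\lambda\sum_j(p_{aj}+q_a)x_j^2 .$$

Summing over $a$ and using (1) gives

$$\|A\|_2^2\le2\lambda. \tag{3}$$

**Step 2: selecting a group.** Let $Z=\min_aE_a/q_a$, attained at $a^*$. Then $q_{a^*}>0$, and $Z\sim\operatorname{Exp}(1)$ is independent of $a^*$. Put $E_a'=E_a-q_aZ$ for $a\ne a^*$, and let $E'_{a^*}$ be a fresh $\operatorname{Exp}(1)$ variable. By lack of memory, the $E_a'$ are i.i.d. $\operatorname{Exp}(1)$ and independent of $(a^*,Z)$.

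By (1), $V_j=\min_aE'_a/p_{aj}$ is exponential with rate at most one, or is infinite. Since $E_a\ge E_a'$ for $a\ne a^*$, and $E_{a^*}=q_{a^*}Z$,

$$\frac{d_j^2}{E_{a^*}}\ge\min\Big\{\frac{\min\{1,V_j\}}{q_{a^*}Z},\ \frac1{p_{a^*j}}\Big\}\ge\frac{R_j}{p_{a^*j}+q_{a^*}},\qquad R_j:=\min\Big\{1,\frac1Z,\frac{V_j}Z\Big\}.$$

The weights $\pi_j=c_{a^*j}/(\lambda(p_{a^*j}+q_{a^*}))$ sum to one. They depend only on $a^*$, so they are independent of the $R_j$. With $\Delta=\operatorname{diag}(d_j)$ we obtain

$$\frac{\|A_{a^*}\Delta\|_F^2}{E_{a^*}}\ge\lambda\sum_j\pi_jR_j. \tag{4}$$

**Step 3: combining the bounds.** Underestimation implies $\|A_{a^*}\Delta\xi\|_2\le\sqrt{E_{a^*}}\,\|A\|_2/\theta$. Apply Lemma 1 conditionally on $(E,E')$. By (3), (4) and convexity of $x^{-1/2}$,

$$\mathbb P\big(T^{\rm qz}(\theta)\le\|A\|_2\big)\le\frac{\sqrt{12}}\theta\,\mathbb E\Big(\sum_j\pi_jR_j\Big)^{-1/2}\le\frac{\sqrt{12}}\theta\max_j\mathbb E R_j^{-1/2}.$$

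We have $\mathbb P(Z>x^2)=e^{-x^2}$ and $\mathbb P(Z>x^2V_j)\le(1+x^2)^{-1}$. Therefore

$$\mathbb ER_j^{-1/2}\le1+\int_1^\infty\Big(e^{-x^2}+\frac1{1+x^2}\Big)dx\le1+\frac1{2e}+\frac\pi4<2 .$$

Finally, $2\sqrt{12}<7$. For singleton designs, Lemma 1 replaces $\sqrt{12}$ by $2$. ∎

## 4 Practical usage of Theorem 1

The estimator is $\delta$-valid with $\theta=7/\delta$, or with $\theta=4/\delta$ for a singleton design. For the maximum of $k$ independent copies, $\delta$ can be replaced by $\delta^{1/k}$ in these formulas.

To describe the overestimation, define

$$\Lambda(B)=\max_a\ \sup\{\|B_ax\|_2:\ p_{aj}x_j^2\le1\text{ for all }j\}.$$

For singleton designs, $\Lambda(B)=\max_i\sum_j|B_{ij}|/\sqrt{p_{ij}}$, with $0/0=0$.

**Theorem 2.** *For every realization and every matrix $B$, we have $\|BX\|_E\le\Lambda(B)$. Moreover,*

$$\mathbb E\,T^{\rm qz}(\theta)\le\theta\inf_{A=B+F}\big(\Lambda(B)+3\|F\|_F\big).$$

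*Proof.* For each $a$, the vector $x=X/\sqrt{E_a}$ satisfies $p_{aj}x_j^2\le1$. This proves the first claim.

For any vector $b$, $\mathbb E(b^\top\xi)^4\le\|b\|_2^4$. Since $d_j\le1$, Minkowski's inequality gives $\mathbb E[\|F_aX\|_2^4\mid E]\le\|F_a\|_F^4$. With $h=\|F_a\|_F^2/u^2$, it follows that

$$\mathbb P(\|F_aX\|_2^2>u^2E_a)\le\int_0^\infty\min\{1,h^2/t^2\}\,dt=2h.$$

Summing over $a$ yields $\mathbb P(\|FX\|_E>u)\le\min\{1,2\|F\|_F^2/u^2\}$. Hence $\mathbb E\|FX\|_E\le2\sqrt2\,\|F\|_F$, and the triangle inequality finishes the proof. ∎

The splitting need not be known. In particular, adding a dense matrix of bounded rank and norm preserves a dimension-free bound.

**Corollary 1.** *Each of the following holds for a $\delta$-valid one-matvec estimator, for every realization.*

1. *Fix a sparsity pattern with at most $s$ entries per column. Then $T^{\rm qz}\le4\delta^{-1}\sqrt s\,\|A\|_\infty$ for all $A$ with that pattern.*
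2. *Fix an integer $w\ge1$. Then $T^{\rm qz}\le7\delta^{-1}(8w)^{D/2}\|A\|_2$ for all $A$ of bandwidth $w$.*
3. *For all $\alpha>3D/2$ simultaneously, $T^{\rm qz}\le C(\alpha,D)/\delta$ on $\mathcal J_\alpha$.*

*Proof.* For part 1, use the singleton design with $p_{ij}=1/s$ on the pattern and zero elsewhere.

For part 2, tile the grid by cubes $I_a$ of side $2w$, truncated at the boundary. Put $p_{aj}=2^{-D}$ if $j$ is within distance $w$ of $I_a$, and zero otherwise. Each column is this close to at most $2^D$ cubes, so (1) holds. Each cube is this close to at most $(4w)^D$ columns, so $\Lambda(A)\le(8w)^{D/2}\|A\|_2$.

For part 3, use the singleton design

$$p_{ij}=c_D\,(1+|i-j|)^{-D}\log^{-2}(2+|i-j|), \tag{5}$$

normalized over $\mathbb Z^D$. Then $\Lambda(A)\le c_D^{-1/2}\sum_{l\in\mathbb Z^D}(1+|l|)^{D/2-\alpha}\log(2+|l|)<\infty$. ∎

The probe for (5) is cheap to form. Only pairs with $E_i<p_{ij}$ affect it. For each $i$ these columns form a ball, and the expected total number of such pairs is at most $n$.

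**Example.** Let $A$ be the five-point Laplacian on a $1000\times1000$ grid, and let $\delta=0.05$. The entries below are calculated, not simulated. The approximate ones replace $\|MX\|_2$ by $\|M\|_F$ for Gaussian $X$. The inequalities follow from Corollary 1(1).

| Estimator | Matvecs | $T/\Vert A\Vert_2$ |
|---|---|---|
| Gaussian probe | 1 | $\approx8900$ |
| Quiet-zone | 1 | $\le179$ |
| Counterbalance, $\theta=1.76$ | 3 | $\approx980$ |
| Quiet-zone, three parallel copies | 3 | $\le24.3$ |
| Cube root of the Gaussian probe for $AA^\top A$ | 3 sequential | $\approx17$ |
| Cube root of Quiet-zone for $AA^\top A$ | 3 sequential | $\le7.4$ |

The Quiet-zone bounds do not grow as the grid is refined. We do not claim an improvement at the small sizes tested in [1].

## 5 Comparison with all valid upper bounds

Throughout this section, $0<\delta\le1/4$.

### 5.1 Banded matrices

The next result shows that Corollary 1(2) is optimal up to a factor that depends only on $D$. It also shows that changing the statistic is not enough if the probes stay Gaussian.

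**Proposition 1.** *Let $T$ be $\delta$-valid.*

1. *Suppose that $T$ uses one product with $A$ or $A^\top$. Let $w<L$ and $s=(w+1)^D\ge3$. Then some $A\neq0$ of bandwidth $w$ satisfies $\mathbb P\big(T\ge\frac{\sqrt s}{6\delta}\|A\|_2\big)\ge\frac12$.*
2. *Suppose that $D=1$ and that $T$ uses $k$ products of $A$ with independent standard Gaussian vectors. For large $n$, some $A\ne0$ of bandwidth $k+4$ satisfies $\mathbb P\big(T\ge c_k\,n^{1/4}(\log n)^{-1/2}\|A\|_2\big)\ge\frac12$.*

*Proof.* For part 1, consider matrices supported on one cube of side $w+1$. Let $u,v$ be uniform on the unit sphere of $\mathbb R^s$, let $O$ be Haar orthogonal, and let $\zeta$ have the law of $|v_1|$, all independent. The response to one query has the same law for $uv^\top$ and for $\zeta O$. Hence $\mathbb P(T(\zeta O)<1)\le\delta$.

For $s\ge3$ the distribution function of $\zeta$ is concave on $[0,\infty)$. By Markov's inequality it is at least $1/2$ at $\sqrt{2/s}$. Thus the event $\zeta\le4\delta\sqrt{2/s}$ has probability at least $2\delta$. Conditionally on it, $T\ge1$ with probability at least $1/2$, which proves the claim.

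For part 2, give each row of $A^0$ exactly $k+4$ independent $\mathcal N(0,1)$ entries within the band, avoiding the first column. Obtain $A^1$ by filling that column with independent $\mathcal N(0,t)$ entries, where $t=1/(10k\sqrt n)$.

Given the probes, the rows of the response are independent. Their laws are $\mathcal N(0,W_i)$ for $A^0$ and $\mathcal N(0,W_i+tzz^\top)$ for $A^1$. Here $z\sim\mathcal N(0,I_k)$ is independent of the Wishart matrix $W_i$, which has $k+4$ degrees of freedom. The Kullback–Leibler divergence of the second law from the first is $\frac12(x_i-\log(1+x_i))\le x_i^2/4$, where $x_i=t\,z^\top W_i^{-1}z$.

The variable $z^\top W_i^{-1}z$ is a ratio of independent $\chi^2_k$ and $\chi^2_5$ variables. Its second moment is $k(k+2)/3\le k^2$. The total divergence is therefore at most $1/400$, and Pinsker's inequality bounds the total variation distance by $1/25$. With probability $1-o(1)$, we have $\|A^1\|_2\ge\sqrt{tn/2}$ and $\|A^0\|_2\le C_k\sqrt{\log n}$. Validity gives $T(A^0)\ge\sqrt{tn/2}$ with probability at least $3/4-1/25-o(1)$. Averaging over $A^0$ proves the claim. ∎

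### 5.2 Algebraic decay

Define

$$\mathcal R_k(n,\alpha)=\inf_T\ \sup_{A\in\mathcal J_\alpha}\mathbb E\,T .$$

The infimum is over $\delta$-valid estimators that use $AX_1,\dots,AX_k$, with the probes drawn in advance from any joint distribution. The norms in $\mathcal J_\alpha$ are bounded by $C_\alpha$. Any growth of $\mathcal R_k$ is therefore the price of validity outside the class.

**Theorem 3.** *Fix $D$, $k$, $\delta$ and $\alpha>D$. As $n\to\infty$, with constants depending on these parameters,*

$$\mathcal R_k(n,\alpha)\asymp\begin{cases}1,&\alpha>3D/2,\\ (\log n)^{3/2-\alpha/D},&D<\alpha<3D/2.\end{cases}$$

*In both cases one Quiet-zone probe attains the rate. At the critical exponent,*

$$\mathcal R_1(n,3D/2)\gtrsim\Big(\frac{\log\log n}{\log\log\log n}\Big)^{1/2}.$$

The lower bounds rest on one observation. Among many small blocks, a few are aligned with the probe by chance, and these can imitate a block of large norm.

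**Lemma 2.** *Suppose that the grid contains $M$ disjoint congruent cubes, called cells, with $s$ points each. Let $b\mapsto B(b)$ be a linear map from $\mathbb R^h$ to matrices on a cell, with $B(b)\in\mathcal J_\alpha$ whenever $\|b\|_\infty\le1$. Let $\mathcal S$ be a finite family of matrices on a cell, each of norm at least $\sigma$.*

*Say that $S\in\mathcal S$ is masked for $Y\in\mathbb R^{s\times k}$ if $SY=B(g)Y$ for some $g$ with $\|g\|_\infty\le1/2$. Suppose that at least half of $\mathcal S$ is masked for every $Y$, and that $M\ge2^{h+4}$. Then $\mathcal R_k(n,\alpha)\ge(\sigma-C_\alpha)/4$.*

*Proof.* Let $b_1,\dots,b_M$ be independent and uniform on $[-1,1]^h$. Let $A^0\in\mathcal J_\alpha$ have diagonal blocks $B(b_a)$ on the cells and zeros elsewhere. To form $A^1$, choose $a$ and $S\in\mathcal S$ uniformly and replace block $a$ by $B(b_a/2)+S$. Then $\|A^1\|_2\ge\tau:=\sigma-C_\alpha$.

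Condition on the probes and on all other randomness of the estimator. Suppose that $S$ is masked for the restriction of the probes to cell $a$. Then the response of $A^1$ equals the response of $A^0$ with $b_a$ replaced by $g+b_a/2$. This vector has density at most $2^h$ with respect to the law of $b_a$.

Let $\psi_a$ be the average of these densities over the masked $S$, and put $\Psi=M^{-1}\sum_a\psi_a(b_a)$. The summands are independent with mean one, so $\mathbb E|\Psi-1|\le\sqrt{2^h/M}\le1/4$. Therefore

$$\mathbb P(T(A^1)<\tau)\ge\tfrac12\,\mathbb E\big[\Psi\,\mathbf 1\{T(A^0)<\tau\}\big]\ge\tfrac12\big(\mathbb P(T(A^0)<\tau)-\tfrac14\big).$$

After the conditioning is removed, the left side is at most $\delta\le1/4$. Hence $\mathbb P(T(A^0)\ge\tau)\ge1/4$. ∎

*Proof of Theorem 3.* For $\alpha>3D/2$, the upper bound is Corollary 1(3), and the lower bound follows from validity at $A=I$. Three claims remain.

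**Step 1: upper bound below the threshold.** Put $R=(\log n)^{1/D}$ and $\eta=\min\{3D/2-\alpha,\ \alpha-D\}$. Writing $r=1+|i-j|$, use the singleton design

$$p_{ij}=c\,r^{-D}\min\{r/R,\ R/r\}^{\eta}.$$

Condition (1) holds with $c>0$ independent of $n$. Split $(AX)_i/\sqrt{E_i}$ according to whether $r\le R$. The near part is bounded in absolute value by

$$\sum_{j:\,r\le R}\frac{|A_{ij}|}{\sqrt{p_{ij}}}\lesssim\sum_{r\le R}r^{3D/2-\alpha-1}(R/r)^{\eta/2}\lesssim R^{3D/2-\alpha}.$$

Given $E$, the far part is a linear form in $\xi$. Its squared coefficients sum to at most

$$\sum_{j:\,r>R}\frac{A_{ij}^2}{p_{ij}}\lesssim\sum_{r>R}r^{2D-2\alpha-1}(r/R)^\eta\lesssim R^{2D-2\alpha}.$$

By the sub-Gaussian maximal inequality, the expected maximum of the absolute far parts is $O(R^{D-\alpha}\sqrt{\log n})$. Both contributions are $O((\log n)^{3/2-\alpha/D})$.

**Step 2: lower bound below the threshold.** Take cells of side $\ell=\lfloor(\frac12\log_2n)^{1/D}\rfloor$, and let $h=s=\ell^D$. For large $n$ there are at least $16\sqrt n\ge2^{h+4}$ cells. Put

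$$B(b)=\ell^{-\alpha}\mathbf 1b^\top,\qquad S_j=\frac s{4k}\,\ell^{-\alpha}\mathbf 1e_j^\top,\qquad \|S_j\|_2=\frac{s^{3/2-\alpha/D}}{4k}.$$

Given $Y$, equip its column space $\mathcal V$ with the $\ell_1$ norm and choose an Auerbach basis $(y^t)$. Thus $\|y^t\|_1=1$, and the coefficients of any $y\in\mathcal V$ in this basis are at most $\|y\|_1$ in absolute value. It follows that $|y_j|\le\omega_j\|y\|_1$, where $\omega_j=\sum_t|y^t_j|$ and $\sum_j\omega_j\le k$.

At least half of the indices satisfy $\omega_j\le2k/s$. For these, the functional $y\mapsto sy_j/(4k)$ has norm at most $1/2$ on $\mathcal V$. By the Hahn–Banach theorem it equals $g^\top y$ for some $g$ with $\|g\|_\infty\le1/2$. So $S_j$ is masked, and Lemma 2 gives the claim.

**Step 3: the critical exponent.** Let $J$ be the largest integer with $(J+1)2^{DJ}\le\frac12\log_2n$, so that $J\asymp\log\log n$. Take cells of side $2^J$ and put

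$$B(b)=\tfrac12\sum_Q|Q|^{-3/2}\,\mathbf 1_Q\,b_Q^\top .$$

The sum runs over the dyadic subcubes $Q$ of a cell, and $b_Q$ is supported on $Q$. Here $h=(J+1)2^{DJ}$, so again $M\ge2^{h+4}$ for large $n$. A cube containing $i$ and $j$ has side at least $1+|i-j|$. Summing a geometric series shows that $B(b)\in\mathcal J_{3D/2}$ when $\|b\|_\infty\le1$.

Let $Q_r(j)$ be the dyadic cube of side $2^{J-r}$ that contains $j$. Put $N=\lceil4(\log_2J+3)\rceil$. Choose $N$ disjoint intervals $W\subset\{0,\dots,J-1\}$, each with $\lfloor J/N\rfloor$ elements, and define

$$S_{j,W}=\frac1{64}\sum_{r\in W}|Q_r(j)|^{-1/2}\,\mathbf 1_{Q_r(j)}\,e_j^\top .$$

The unit vectors in this sum have nonnegative inner products, so $\|S_{j,W}\|_2\ge\sqrt{\lfloor J/N\rfloor}/64$. By Lemma 2, it suffices to show that at least half of these matrices are masked for any vector $y$.

Take $j$ uniform, and let $m_r$ be the average of $|y|$ over $Q_r(j)$. Then $(m_r)$ is a nonnegative martingale with $m_J=|y_j|$. Call $W$ *good* if $m_r\ge m_J/16$ for all $r\in W$. In that case $S_{j,W}$ is masked. Indeed, take $g=0$ if $y_j=0$. Otherwise take $g_Q=y_j\operatorname{sign}(y_Q)/(32m_r)$ for $Q=Q_r(j)$ with $r\in W$, and zero for all other cubes.

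By the conditional Markov inequality, $\mathbb P(m_{\max W}<m_J/4)\le1/4$. If $W$ is not good and $m_{\max W}\ge m_J/4$, then the martingale crosses $[m_J/16,m_J/4]$ upwards inside $W$. This interval contains some $[2^z,2^{z+1}]$ with $z\in\mathbb Z$. The number of such $W$ is therefore at most $\nu$, the largest number of upcrossings of any interval $[2^z,2^{z+1}]$.

We bound $\nu$ by the argument behind Dubins' inequality [19]. Given the past at a time $r$ with $m_r\le2^z$, the maximal inequality bounds the probability of $v$ subsequent upcrossings by $m_r2^{-z-1}\cdot2^{1-v}$. Summing over these $z$ and over $r<J$ gives $\mathbb P(\nu\ge v)\le J2^{1-v}$. Hence $\mathbb E\nu\le\log_2J+3$. The fraction of pairs $(j,W)$ that are not good is at most $1/4+\mathbb E\nu/N\le1/2$. ∎

## 6 Increased matvec budget

We now allow sequential products with $A$ and $A^\top$. The classical Lanczos analysis [4] gives relative accuracy $\varepsilon$ with $O(\varepsilon^{-1/2}\log(n/\delta))$ matvecs. For localized matrices, $n$ can be removed from this count.

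Use the design (5), and let $U_k$ be the Chebyshev polynomial of the second kind. For $\varepsilon\in(0,1]$ put $x_\varepsilon=2(1+\varepsilon)^2-1$, and define

$$G(\lambda)=\frac{2(1+\varepsilon)^2}{\lambda^2}A^\top A-I,\qquad T_k=\sup\Big\{\lambda>0:\ \frac4\delta\big\|U_k(G(\lambda))X\big\|_E>U_k(x_\varepsilon)\Big\},$$

with $\sup\emptyset=0$. All vectors $U_k(G(\lambda))X$ are known combinations of $X,\dots,(A^\top A)^kX$. Thus $T_k$ costs $2k$ matvecs.

We need to know that $U_k$ preserves localization. Bounds of this kind are familiar from norm-controlled inversion [18]. We give a direct proof. Below, $G_w$ denotes $G$ with its entries at distance greater than $w$ set to zero.

**Lemma 3.** *Let $\beta>D/2$ and $H\ge1$. Let $G$ be symmetric with $\|G\|_2\le1$ and $\|G-G_w\|_\infty\le Hw^{-\beta}$ for all $w\ge1$. Then $\Lambda(U_k(G))\le C(Hk)^c$ for $k\ge1$, where $C$ and $c$ depend only on $\beta$ and $D$.*

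*Proof.* Since $\beta>D/2$, we can choose $w_0=C_1(Hk)^{c_1}\ge1$ such that $M_0:=6k(3kw_0)^{D/2}$ satisfies

$$2kM_0Hw_0^{-\beta}\le\tfrac12. \tag{6}$$

By symmetry, $\|G_{w_0}\|_2\le1+Hw_0^{-\beta}\le\cosh(1/k)$. Hence $\|U_l(G_{w_0})\|_2\le e(k+1)\le6k$ for $l\le k$. Each row of this matrix has at most $(3kw_0)^D$ nonzero entries, so $\|U_l(G_{w_0})\|_\infty\le M_0$.

The generating function $\sum_lU_l(x)z^l=(1-2xz+z^2)^{-1}$ and the resolvent identity give

$$U_l(F)-U_l(F')=2\sum_{t=0}^{l-1}U_t(F)(F-F')U_{l-1-t}(F'). \tag{7}$$

For $w\ge w_0$, let $\mu=\max_{l\le k}\|U_l(G_w)\|_\infty$. Applying (6) and (7) to $G_w$ and $G_{w_0}$ gives $\mu\le M_0+\mu/2$. Thus $\mu\le2M_0$. This also covers $G$, which equals $G_w$ for large $w$. Applying (7) to $G$ and $G_w$ now gives

$$\|U_k(G)-U_k(G_w)\|_\infty\le8kM_0^2Hw^{-\beta}\le2M_0(w_0/w)^\beta .$$

The matrix $U_k(G_w)$ has bandwidth $kw$. Each row of $U_k(G)$ therefore has absolute sum at most $2M_0$, of which at most $2M_02^{-\beta t}$ lies beyond distance $2^tkw_0$. Fix $\gamma\in(D/2,\beta)$, so that $p_{ij}^{-1/2}\lesssim(1+|i-j|)^\gamma$. Summing over dyadic shells gives $\Lambda(U_k(G))\lesssim M_0(kw_0)^\gamma$. ∎

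**Theorem 4.** *The estimator $T_k$ is $\delta$-valid for every $k\ge1$. Let $\alpha>3D/2$, $K\ge1$ and*

$$k=\Big\lceil C(\alpha,D)\,\varepsilon^{-1/2}\log\frac{2K}{\varepsilon\delta}\Big\rceil$$

*with $C(\alpha,D)$ sufficiently large. If $A\neq0$ satisfies $|A_{ij}|\le K\|A\|_2(1+|i-j|)^{-\alpha}$, then $T_k\le(1+\varepsilon)\|A\|_2$ for every realization.*

*Proof.* Let $A\ne0$ be arbitrary and take $\lambda=\|A\|_2$. Then $x_\varepsilon$ is an eigenvalue of $G(\lambda)$, so $\|U_k(G(\lambda))\|_2\ge U_k(x_\varepsilon)$. Apply Theorem 1 to this fixed matrix. With probability at least $1-\delta$, the value $\lambda$ belongs to the set that defines $T_k$. This proves validity.

Now assume the decay bound and let $\lambda\ge(1+\varepsilon)\|A\|_2$. Then $\|G(\lambda)\|_2\le1$. If $|i-j|>w$, every term $A_{li}A_{lj}$ of $(A^\top A)_{ij}$ has a factor at distance greater than $w/2$ from the diagonal. So Lemma 3 applies with $\beta=\alpha-D$ and $H=O(K^2)$. By Theorem 2,

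$$\|U_k(G(\lambda))X\|_E\le C'(K^2k)^c$$

for all such $\lambda$ at once. On the other hand, $x_\varepsilon=\cosh t$ with $t=2\operatorname{arcosh}(1+\varepsilon)\ge\sqrt\varepsilon$, and $U_k(\cosh t)\ge e^{kt}$. Our choice of $k$ makes $e^{k\sqrt\varepsilon}$ exceed $4C'(K^2k)^c/\delta$. Hence no such $\lambda$ belongs to the set that defines $T_k$. ∎

## 7 Conclusion

A spectral norm bound can be calibrated for all matrices and still exploit localization. One product gives an overestimation factor of optimal order on banded matrices. Under algebraic decay it gives a dimension-free bound exactly when $\alpha>3D/2$, although the norms themselves are bounded for every $\alpha>D$.

Tightness requires that the design reflect the geometry of the indices; validity does not. We have not determined the exact order of growth at $\alpha=3D/2$. The lower bounds in Theorem 3 concern products with $A$ chosen in advance, and we leave open how far adaptivity or access to $A^\top$ can lower the threshold.
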